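# Regularized Quantile Regression under Covariate Shift Must Learn the Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction sets under an unknown covariate shift, built from $n_1$ labeled source points and $n_2$ unlabeled target points. Joshi et al. (2025) proposed to avoid estimating the likelihood ratio by adding to the pinball loss a penalty computed from unlabeled data, and asked which penalty is best. We show that no such penalty avoids the cost of estimation. Suppose that a penalized quantile regression has accurate target coverage, generalizes, and finds the right threshold when the scores are independent of the covariates. Then, given noisy evaluations of the likelihood ratio as scores, it recovers the entire ratio. The penalty and the hypothesis class are arbitrary. For shifts on $d$ cells with a known source law, the best error of any such procedure has exact order $\min\{1,n_1^{-1/2}+d/(n_1+n_2)\}$, and is attained without tuning. When $n_1=n_2$, regularization therefore needs order $d$ points, while order $\sqrt d$ suffice for a weighted quantile. If $d$ and $n_2$ are at most a small multiple of $n_1$, the lower bound needs no generalization assumption. The proofs rest on a finite-sample envelope theorem whose remainder is controlled by the generalization gap.

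## 1 Introduction

A conformal predictor turns a nonconformity score $S(x,y)$ into a set $C(x)=\{y:S(x,y)\le h(x)\}$ that should contain the label with probability $1-\alpha$ (Vovk et al., 2005). The threshold $h$ is calibrated on labeled data from a source distribution $\mathbb P_1$. Under covariate shift, the set is deployed on a target distribution $\mathbb P_2$ with the same law of $Y\mid X$. The two covariate laws are related by a likelihood ratio $r=d\mathbb P_{2,X}/d\mathbb P_{1,X}$.

The classical remedy weights the calibration scores by $r$ (Tibshirani et al., 2019), but $r$ is hard to learn in high dimensions. Joshi et al. (2025) took another route. Their likelihood-ratio regularized quantile regression (LR-QR) leaves the pinball loss unweighted and adds a penalty that sees the target only through feature averages. When $r$ lies in the hypothesis class and all samples have size $n$, they bound the undercoverage by $O(n^{-1/4})$, with constants in which the dimension does not appear explicitly. They ask which regularizer gives the most precise coverage, and whether tuning can be avoided. This leads to a question about the whole approach:

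> *Does any regularizer calibrate quantile regression for the target with substantially less data than it takes to learn $r$?*

We prove that none does, among regularizers chosen without labels whose output generalizes. Our results are as follows.

- **Coverage forces recovery.** Every successful regularized quantile regression is also an estimator of $r$ (Theorem 1). Any family of shifts that it handles has metric entropy $O(n_1+n_2)$ (Corollary 2). No convexity, smoothness or linearity is assumed.
- **The optimal rate.** For shifts on $d$ cells, the best error over all regularizers has order $\min\{1,n_1^{-1/2}+d/(n_1+n_2)\}$ (Theorem 3). Tuning-free procedures attain it, and reweighting improves on it polynomially (Proposition 5).
- **No gain over zero regularization.** If $d$ and $n_2$ are at most a small multiple of $n_1$, no penalty improves on plain quantile regression by more than a constant factor, even if it is allowed to overfit (Theorem 4).

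Section 2 defines the procedures and their errors. Section 3 explains the obstruction and gives an algorithm. Section 4 states the results, and the appendices contain the proofs.

### 1.1 Related work

Gibbs et al. (2025a) obtain coverage over a linear class of shifts from the first-order conditions of quantile regression. Joshi et al. (2025), the closest work to ours, adapt this approach to one unknown shift through a penalty. Bai et al. (2021) identify the undercoverage of order $d/n$ of plain quantile regression, and Gibbs et al. (2025b) correct it in the absence of shift.

Existing coverage lower bounds are information-theoretic. Areces et al. (2024) consider coverage simultaneously over a class of weightings. Pournaderi (2026) and Isaev et al. (2026) consider a known shift. Bounds that apply to all procedures cannot yield our rate, since reweighting beats it.

Barriers for whole classes of penalties are known in linear regression, for coordinate-separable penalties (Zhang et al., 2017) and for convex ones (Celentano and Montanari, 2022; Tan et al., 2026). Our argument needs neither property. It borrows the idea that a rule produced by optimization has a potential, whose changes around a loop sum to zero. This idea is standard in mechanism design (Rochet, 1987; Milgrom and Segal, 2002) and underlies the characterization of penalized denoisers by Gribonval and Nikolova (2020). We combine it with the replace-one identity of stability theory (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010), which Joshi et al. use for their upper bound.

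Our upper bounds use familiar ingredients: the least-squares ratio estimate of Kanamori et al. (2009), and the use of a weight as a regressor (Bang and Robins, 2005). The bound for reweighting follows from the standard variance calculation for bilinear functionals (Robins et al., 2008; Newey and Robins, 2018). We include it only as a benchmark.

## 2 Problem formulation

### 2.1 Preliminaries and notations

Fix $\alpha\in(0,1/2]$ and $M\ge2$. Scores lie in $[0,1]$ and likelihood ratios lie in $[0,M]$. The pinball loss is
$$\ell_\alpha(c,s)=\max\{(1-\alpha)(s-c),\ \alpha(c-s)\}.$$
We write $\mathbb E_1,\mathbb E_2$ for expectations over a fresh source or target point, and $\hat{\mathbb E}_1,\hat{\mathbb E}_2$ for the sample averages. The symbol $\mathbb E$ averages over the data and any randomization. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(\mathbb P_{1,X})$. A bar denotes clipping to $[0,1]$, and we abbreviate the clipped output $\hat h$ to $\bar h$.

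A *score law* $p$ is a conditional density $p(s\mid x)$ on $[0,1]$. It has distribution function $F(\cdot\mid x)$ and conditional $(1-\alpha)$-quantile $q_p(x)$. It is *homogeneous* if it does not depend on $x$. Let $\mathcal P_\kappa$ be the set of score laws with $\kappa\le p\le1/\kappa$. The target coverage of a threshold is
$$\operatorname{Cover}(h)=\mathbb E_1[r(X)F(h(X)\mid X)].$$

In the *cell model*, $\mathbb P_{1,X}$ is uniform on $[d]=\{1,\dots,d\}$, with $d\ge2$ and $M=2$. Every likelihood ratio then lies in the $d$-dimensional linear class spanned by the cell indicators.

### 2.2 Problem statement

We observe $n_1\ge1$ i.i.d. source pairs $(X_i,S_i)$ and, independently, $n_2\ge1$ i.i.d. target covariates. Procedures also know $\mathbb P_{1,X}$. The lower bounds therefore hold for any amount of additional unlabeled source data.

**Definition.** A *regularized quantile regression* (RQR) procedure uses the target sample and an independent random seed to choose a set $\mathcal G$ of real functions and a penalty $R:\mathcal G\to\mathbb R$. It returns
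$$\hat h\in\arg\min_{h\in\mathcal G}\big\{\hat{\mathbb E}_1[\ell_\alpha(h(X),S)]+R(h)\big\}.\tag{1}$$
We assume only that the minimum is always attained, and that its value and $\hat h(x)$ are jointly measurable in all inputs.

The constrained LR-QR analyzed by Joshi et al. is the case where $\mathcal G$ is a ball in a linear class and
$$R(h)=\lambda\min_{\beta\in[\beta_{\min},\beta_{\max}]}\big\{\beta^2\hat{\mathbb E}_3[h^2]-2\beta\hat{\mathbb E}_2[h]\big\}.$$
Here $\beta_{\min}>0$, and $\hat{\mathbb E}_3$ averages over unlabeled source points.

For a fixed $r$, we measure three errors of a procedure:
$$\begin{aligned}
\mathcal E_{\rm cov}&=\sup_{p\in\mathcal P_\kappa}\mathbb E\,|\operatorname{Cover}(\hat h)-(1-\alpha)|,\\
\mathcal E_{\rm hom}&=\sup_{p\in\mathcal P_\kappa\text{ homogeneous}}\mathbb E\,\|\bar h-q_p\|^2,\\
\mathcal E_{\rm gen}&=\sup_{p\in\mathcal P_\kappa}\big|\mathbb E\,(\mathbb E_1-\hat{\mathbb E}_1)[\ell_\alpha(\hat h(X),S)]\big|.
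\end{aligned}$$
We set $\mathcal E_{\rm gen}=\infty$ if an expected loss is infinite. The sum of the three is denoted by $\mathcal E_\kappa(r)$.

The last two errors exclude degenerate solutions. A threshold equal to $1$ on a random $1-\alpha$ fraction of many cells, and $0$ elsewhere, has nearly exact coverage without using any data. The error $\mathcal E_{\rm hom}$ rules this out. It asks for the right answer only when the shift is irrelevant and split conformal prediction already works.

If $\mathbb P_{1,X}$ has no atoms, any threshold can be modified on a null set to interpolate the scores. It then solves (1) with $R=0$ over all measurable functions. The error $\mathcal E_{\rm gen}$ prevents arbitrary algorithms from being disguised in this way. It is also one of the gaps that the analysis of LR-QR controls.

Our goal is to determine how small $\mathcal E_\kappa(r)$ can be, uniformly over a family of shifts.

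## 3 Algorithmic principles

### 3.1 Our approach

We first describe the obstruction informally, with infinitely many labels.

**The optimal value is a potential.** Let $W(p)$ be the minimum of the excess pinball loss plus the penalty, and let $h^*$ be the minimizer. By the envelope theorem, we can differentiate $W$ along a curve of score laws with $h^*$ held fixed. The penalty disappears from the derivative.

**Coverage determines one derivative.** Translating the scores by $u\,r(X)$ changes $W$ at rate $(1-\alpha)-\operatorname{Cover}(h^*)$. Accurate coverage thus makes $W$ nearly constant in the direction $r$.

**Flattening the scores determines another.** Suppose the conditional density equals $f$ near the conditional quantile $\theta$. Locally, the excess loss is $f\|h-\theta\|^2/2$. Hence $\partial_fW=\|h^*-\theta\|^2/2$.

**Closing a loop.** Start from a homogeneous law, and move $\theta$ in the direction $r$ while lowering $f$. The potential falls by about $\frac12\int\|h^*-\theta\|^2\,|df|$. Next, make $\theta$ constant again, which changes $W$ little because $f$ is small. Finally, return to the start through homogeneous laws, where $h^*\approx\theta$ and $W$ is nearly constant.

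The total change is zero, so the initial fall must be small. Along the first side, $h^*$ therefore tracks $\theta$, which is a constant plus a multiple of $r$. Lemma 8 makes this reasoning valid in finite samples.

### 3.2 Algorithm: quantile regression on a strip

Since learning $r$ is unavoidable, we can do it explicitly. Let $\Phi$ be a feature map into $\mathbb R^d$ with invertible $\Sigma=\mathbb E_1[\Phi\Phi^\top]$.

> **Algorithm 1.**
>
> **Input:** $n_1$ labeled source points and $n_2$ unlabeled target points.
>
> 1. Set $\hat r(x)=\Phi(x)^\top\Sigma^{-1}\hat{\mathbb E}_2[\Phi]$.
> 2. Let $(\hat b,\hat\beta)$ minimize $\hat{\mathbb E}_1[\ell_\alpha(b+\beta\hat r(X),S)]$ over $b\in[0,1]$ and $|\beta|\le1/\alpha$.
>
> **Return:** $\hat h=\hat b+\hat\beta\hat r$.

This is an RQR procedure with no tuning parameter. We compare it with the *weighted quantile*, the constant threshold
$$\hat q=\inf\big\{c\in[0,1]:\hat{\mathbb E}_1\big[\hat r(X)\mathbf 1[S\le c]\big]\ge1-\alpha\big\},\qquad\inf\emptyset:=1.\tag{2}$$

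## 4 Theoretical results

### 4.1 Arbitrary families of shifts

**Theorem 1 (Main result: coverage forces recovery).** For every $\varepsilon\in(0,1)$ there are constants $\kappa,t,C>0$ and densities $g_{u,\rho}:[0,1]\to[\kappa,4]$, indexed by $u\in[1/2,1]$ and $\rho\in[0,M]$, that depend only on $(\alpha,M,\varepsilon)$ and have the following property.

Take any source law, sample sizes, likelihood ratio $r\le M$, and RQR procedure. Draw $U$ uniformly from $[1/2,1]$, run the procedure under the score law $p(\cdot\mid x)=g_{U,r(x)}$, and set $\tilde r=(\bar h-1/2)/(tU)$. Then
$$\mathbb E\|\tilde r-r\|^2\le\varepsilon\|r-1\|^2+C\,\mathcal E_\kappa(r).$$

The proof is in Appendix C. In this experiment each score is one noisy evaluation of $r$, and carries at most two bits about it. This gives the following consequence.

**Corollary 2.** Let $\mathcal R$ be any family of likelihood ratios bounded by $M$. For an RQR procedure, put $\delta^2=\varepsilon M+C\sup_{r\in\mathcal R}\mathcal E_\kappa(r)$. Then $\mathcal R$ is covered by $N$ balls of radius $4\delta$, where
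$$\log N\le\tfrac43(n_1\log4+n_2\log M+\log2).$$
Consequently, $O((n_1+n_2)/\delta^2)$ unlabeled target points suffice to estimate every $r\in\mathcal R$ with expected $L^1(\mathbb P_{1,X})$ error $O(\delta)$.

At fixed accuracy, regularization therefore saves at most a constant factor over estimating $r$, whatever the structure of the family.

### 4.2 Linear classes of shifts

**Theorem 3 (Optimal rate of regularization).** There is $\kappa_0(\alpha)>0$ such that, in the cell model, for $0<\kappa\le\kappa_0$ and all $n_1,n_2,d$,
$$\inf_{\rm RQR}\ \sup_{r\le2}\ \mathcal E_\kappa(r)\asymp\min\Big\{1,\ \frac1{\sqrt{n_1}}+\frac d{n_1+n_2}\Big\}.$$
The implied constants depend only on $\alpha$ and $\kappa$.

When the labeled sample is sufficiently larger than the target sample, the generalization gap can be removed from the criterion.

**Theorem 4 (No generalization assumption).** There are $c,\kappa_0>0$, depending only on $\alpha$, such that the following holds in the cell model. If $\kappa\le\kappa_0$ and $\max\{d,n_2\}\le cn_1$, then every RQR procedure satisfies
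$$\sup_{r\le2}\ (\mathcal E_{\rm cov}+\mathcal E_{\rm hom})\ge c\Big(\frac1{\sqrt{n_1}}+\frac d{n_1}\Big).$$
This remains true if $\mathcal G$ and $R$ may also depend on $X_1,\dots,X_{n_1}$.

Both proofs are in Appendix D. The last clause covers label-free changes of the quantile level, since $\ell_{\alpha'}(c,s)-\ell_\alpha(c,s)=(\alpha'-\alpha)(c-s)$.

Apart from the term $n_1^{-1/2}$, these lower bounds use much less than $\mathcal E_{\rm cov}$. They use only marginal undercoverage, and marginal overcoverage under homogeneous laws.

**Proposition 5 (Upper bounds).** Let $\mathcal H$ be the span of the coordinates of $\Phi$, and suppose $1,r\in\mathcal H$.

(a) If $d\le n_2$ and $\sup_x\Phi(x)^\top\Sigma^{-1}\Phi(x)\le Ld$, Algorithm 1 satisfies
$$\mathcal E_\kappa(r)\le C\big(n_1^{-1/2}+n_2^{-1/2}+d/n_2\big).$$

(b) In the cell model, unregularized quantile regression satisfies
$$\mathcal E_\kappa(r)\le C\big(n_1^{-1/2}+d/n_1\big).$$

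(c) The weighted quantile (2) satisfies
$$\mathcal E_\kappa(r)\le C\big(n_1^{-1/2}+n_2^{-1/2}+\sqrt{d/(n_1n_2)}\big).$$

Here $C$ depends only on $\alpha,M,\kappa$, and in (a) on $L$.

The proof is in Appendix E. For fixed $d$, part (a) gives two-sided coverage at rate $n^{-1/2}$.

Part (c) shows that the barrier is specific to regularization. With $n_1=n_2=n$, the error of reweighting vanishes once $n/\sqrt d\to\infty$, whereas regularization requires $n/d\to\infty$. With $d=n_2=\lfloor cn_1\rfloor$, reweighting has error $O(n_1^{-1/2})$, while every penalty has $\mathcal E_{\rm cov}+\mathcal E_{\rm hom}$ bounded away from zero in the worst case.

These results do not contradict the bound of Joshi et al. Its constants grow with $\sup_x\|\Phi(x)\|_2^2$ divided by the smallest eigenvalue of the feature covariance. This ratio is always at least $d$.

## 5 Discussion and future work

The same unlabeled data can enter a calibration procedure through a penalty or through weights on the loss. We have shown that these choices can differ quadratically in sample complexity. Errors in the weights average out, whereas a penalty must leave the threshold free to move along $r$ itself.

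The theorems do not cover penalties selected with labels, or thresholds refitted at each test point. For LR-QR, however, tuning $\lambda$ cannot remove the need for order $d$ points. Take the cell model with the indicator basis, and suppose the unlabeled source sample meets every cell. On a cell with no labeled or target point, the objective is a positive multiple of $h(x)^2$, so $\hat h(x)=0$. Hence $\operatorname{Cover}(\hat h)\le2(n_1+n_2)/d$ simultaneously for all $\lambda>0$.

Our constants are far from optimized, so the results concern rates and not any particular experiment. We also leave open the optimal rate of $\mathcal E_{\rm cov}+\mathcal E_{\rm hom}$ outside the range of Theorem 4.

## Appendix A. Three-bin score laws

Throughout the appendices, $\ell=\ell_\alpha$ and $n=n_1$.

Let $I_-=[0,\frac14)$, $I_0=[\frac14,\frac34]$ and $I_+=(\frac34,1]$. For $0<f\le\alpha$ and $\theta\in[\frac38,\frac58]$, let $p_{f,\theta}$ be the density that is constant on each bin, with masses
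$$m_-=1-\alpha-f(\theta-\tfrac14),\qquad m_0=f/2,\qquad m_+=\alpha-f(\tfrac34-\theta).$$
Then $m_\pm\ge\alpha/2$ and $f\le p_{f,\theta}\le4$. On $I_0$ the distribution function is $F_{f,\theta}(s)=1-\alpha+f(s-\theta)$, so $\theta$ is the $(1-\alpha)$-quantile. The excess loss of $c\in\mathbb R$ is
$$K(c;f,\theta)=\int[\ell(c,s)-\ell(\theta,s)]\,p_{f,\theta}(s)\,ds=\int_\theta^c[F_{f,\theta}(s)-(1-\alpha)]\,ds.$$

**Lemma 6.** With $v=\bar c-\theta$,
$$\frac{v^2}{18}\le\partial_fK\le\frac{v^2}2,\qquad|\partial_\theta K|\le f|v|,\qquad\big|\partial_\theta K+F_{f,\theta}(c)-(1-\alpha)\big|\le64v^2.$$

*Proof.* Let $\chi$ be the continuous function equal to $1$ on $I_0$, equal to $0$ outside $[0,1]$, and linear on $I_\pm$. Let $\pi$ denote clipping to $I_0$. Checking each bin gives $\partial_\theta F_{f,\theta}=-f\chi$ and $\partial_fF_{f,\theta}=\chi\cdot(\pi-\theta)$. Hence
$$\partial_\theta K=-f\int_\theta^c\chi(s)\,ds,\qquad\partial_fK=\int_\theta^c\chi(s)(\pi(s)-\theta)\,ds.$$
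These formulas give $|\partial_\theta K|\le f|v|$ and $(\pi(c)-\theta)^2/2\le\partial_fK\le v^2/2$.

If $c\in I_0$, then $\pi(c)-\theta=v$ and the left side of the last claim vanishes. Otherwise $|v|\ge|\pi(c)-\theta|\ge1/8$, so
$$|v|\le|\pi(c)-\theta|+\tfrac14\le3|\pi(c)-\theta|.$$
This proves the lower bound on $\partial_fK$. Moreover, $-\partial_\theta K$ and $F_{f,\theta}(c)-(1-\alpha)$ have the same sign and magnitude at most $1$. Their difference is therefore at most $1\le64v^2$ in magnitude. ∎

## Appendix B. A finite-sample envelope theorem

We first record two bounds for the cell model.

**Lemma 7.** In the cell model, take any score law and any data-dependent $\hat h$. Put $v=\bar h-q_p$, $D^2=\mathbb E\|v\|^2$ and $a=\sqrt{d/n}$.

(a) If a random function $k$ satisfies $|k|\le|v|$, then $\mathbb E|(\hat{\mathbb E}_1-\mathbb E_1)k|\le aD$.

(b) If $S_i'$ are fresh draws from $p(\cdot\mid X_i)$, then
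$$\Big|\frac1n\sum_i\mathbb E\big[\ell(\hat h(X_i),S_i')-\ell(\hat h(X_i),S_i)\big]\Big|\le aD.$$

*Proof.* Let $N_j$ count the labeled points in cell $j$. We have $\mathbb E\sum_j(N_j/n-1/d)^2\le1/n$ and $\mathbb E\sum_jv(j)^2=dD^2$. Cauchy–Schwarz gives (a).

For (b), we may replace $\hat h$ by $\bar h$, since $\ell(c,s)-\ell(\bar c,s)$ does not depend on $s\in[0,1]$. We may also subtract the same expression evaluated at $q_p$, which has mean zero. Now
$$\ell(c,s)-\ell(q,s)=\int_q^c\big(\mathbf 1[s\le y]-(1-\alpha)\big)\,dy.$$
The left side of (b) is thus at most $n^{-1}\mathbb E\sum_jN_jT_j|v(j)|$, where $T_j$ is the Kolmogorov distance between the empirical and true score distributions in cell $j$. Massart's (1990) inequality $\mathbb P(T_j>y\mid N_j)\le2e^{-2N_jy^2}$ gives $\mathbb E\sum_jN_j^2T_j^2\le n$. Cauchy–Schwarz finishes the proof. ∎

Fix $r$, an RQR procedure, and $\omega\in(0,\alpha]$. A *path* is an affine map $u\mapsto(f_u,\theta_u(\cdot))$ on $[0,1]$ such that
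$$0<f_u\le\omega,\qquad\theta_u(x)\in[\tfrac38,\tfrac58],\qquad|\dot\theta(x)|\le\tfrac18,$$
where a dot denotes $d/du$. It defines score laws $p_u(\cdot\mid x)=p_{f_u,\theta_u(x)}$. Since $|\dot f|\le\omega$, each bin mass has derivative at most $\omega/2$ in magnitude.

Let $V$ be the minimum value in (1), and let $V^0$ be that value when all scores are replaced by $0$. Then $|V-V^0|\le1$. Define the potential
$$W=\mathbb E[V-V^0]-\mathbb E_1[\ell(q_p(X),S)],$$
which is a function of the score law alone. Along a path, with data drawn under $p_u$, put
$$D^2=\mathbb E\|\bar h-\theta_u\|^2,\qquad k(x)=\big(\dot f\,\partial_fK+\dot\theta(x)\,\partial_\theta K\big)\big(\hat h(x);f_u,\theta_u(x)\big).$$

**Lemma 8 (Envelope theorem with remainder).** Along a path in $\mathcal P_\kappa$, the potential is continuously differentiable. The remainder $\Gamma=|\dot W-\mathbb E\,\mathbb E_1k|$ obeys the following bounds.

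(a) $\Gamma\le(2\omega/\alpha)\,\mathcal E_{\rm gen}$.

(b) In the cell model, $\Gamma\le(3\omega/\alpha)\sqrt{d/n}\,D$, even if $\mathcal G$ and $R$ depend on $X_1,\dots,X_n$.

*Proof.* The joint density of the scores given the covariates is a polynomial in $u$ with bounded coefficients, and so is the conditional loss of $\theta_u(x)$. Hence $W$ is a polynomial in $u$.

*Step 1: replacing one point.* Let $V_i(x,s)$ be the minimum value after replacing $(X_i,S_i)$ by $(x,s)$. For (a), let $X_i'$ be an independent copy of $X_i$. For (b), let $X_i'=X_i$. In both cases, replacing $X_i$ by $X_i'$ leaves $\mathcal G$ and $R$ unchanged. The product rule gives
$$\frac d{du}\mathbb E[V-V^0]=\sum_i\mathbb E\int V_i(X_i',s)\,\dot p_u(s\mid X_i')\,ds.$$
Here and below, terms that do not depend on $s$ drop out because $\int\dot p_u\,ds=0$.

Since $\hat h$ is feasible for the modified problem,
$$\Delta_i(s):=\ell(\hat h(X_i'),s)-\ell(\hat h(X_i),S_i)-n\big[V_i(X_i',s)-V\big]\ge0.$$
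Substituting for $V_i$ and subtracting the derivative of $\mathbb E_1[\ell(\theta_u(X),S)]$ yields
$$\dot W=\frac1n\sum_i\mathbb E\Big[k(X_i')-\int\Delta_i(s)\,\dot p_u(s\mid X_i')\,ds\Big].\tag{3}$$

*Step 2: the shape of $\Delta_i$.* The function $s\mapsto nV_i(X_i',s)$ is a minimum of functions whose difference quotients lie in $[-\alpha,1-\alpha]$, so it has the same property. The loss $\ell(\hat h(X_i'),\cdot)$ has slope $-\alpha$ to the left of $\hat h(X_i')$ and slope $1-\alpha$ to the right. Thus $\Delta_i$ is nonincreasing to the left of that point and nondecreasing to the right.

Its averages $A_-,A_0,A_+$ over the three bins therefore satisfy $A_0\le A_-+A_+$. Since $m_\pm\ge\alpha/2$,
$$\Big|\int\Delta_i\,\dot p_u\Big|\le\frac\omega2(A_-+A_0+A_+)\le\omega(A_-+A_+)\le\frac{2\omega}\alpha\int\Delta_i\,p_u.\tag{4}$$

*Step 3: the mean of $\Delta_i$.* Draw $S_i'\sim p_u(\cdot\mid X_i')$. Exchanging $(X_i,S_i)$ with $(X_i',S_i')$ shows that $V_i(X_i',S_i')-V$ has a symmetric law. In case (b) this variable is bounded. In case (a) it is at most $\ell(\hat h(X_i'),S_i')/n$, which we may assume is integrable. In either case it has mean zero, so
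$$\mathbb E\int\Delta_i\,p_u=\mathbb E\big[\ell(\hat h(X_i'),S_i')-\ell(\hat h(X_i),S_i)\big].\tag{5}$$

In case (a), the average of (5) over $i$ is at most $\mathcal E_{\rm gen}$, and $\mathbb Ek(X_i')=\mathbb E\,\mathbb E_1k$. The claim follows from (3) and (4).

In case (b), the average of (5) is at most $aD$ by Lemma 7(b). Lemma 6 gives $|k|\le\omega|\bar h-\theta_u|$. By Lemma 7(a), replacing $\hat{\mathbb E}_1k$ by $\mathbb E_1k$ in (3) costs at most $\omega aD$. Hence $\Gamma\le(1+2/\alpha)\omega aD\le3\omega aD/\alpha$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 2

We keep two parameters free, $\omega\in(0,\alpha]$ and $\eta\in(0,1/4]$. Put $t=\omega/(5000M)$ and $\tau=\|r-1\|$, and let $\kappa\le\eta\omega$. Consider the closed loop formed by three paths,
$$(\omega,\ \tfrac12)\ \longrightarrow\ (2\eta\omega,\ \tfrac12+tr)\ \longrightarrow\ (\eta\omega,\ \tfrac12+t)\ \longrightarrow\ (\omega,\ \tfrac12).$$
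All its laws lie in $\mathcal P_\kappa$. At each of them, the last bound of Lemma 6 and $64tM\le\omega/72$ give
$$t\,\big|\mathbb E\,\mathbb E_1[r\,\partial_\theta K]\big|\le t\,\mathcal E_{\rm cov}+\frac\omega{72}D^2.\tag{6}$$
We bound $\mathbb E\,\mathbb E_1k$ on each side using (6), Lemma 6 and Cauchy–Schwarz.

**First side.** Here $\dot f\le-\omega/2$ and $\dot\theta=tr$. Thus
$$\mathbb E\,\mathbb E_1k\le t\,\mathcal E_{\rm cov}-\frac\omega{72}D^2\le t\,\mathcal E_{\rm cov}-\frac\omega{144}D^2-\frac{\eta\omega}{36}D^2.$$

**Second side.** Here $\dot f=-\eta\omega$, $f\le2\eta\omega$ and $\dot\theta=t(1-r)$. Thus
$$\mathbb E\,\mathbb E_1k\le2\eta\omega t\tau D-\frac{\eta\omega}{18}D^2\le36\eta\omega t^2\tau^2-\frac{\eta\omega}{36}D^2.$$

**Third side.** Here $\dot f\le\omega$ and $\dot\theta=-tr+t(r-1)$. The laws are homogeneous, so $D^2\le\mathcal E_{\rm hom}$. Using $t\tau D\le\eta t^2\tau^2+D^2/(4\eta)$ and $\eta\le1/4$,
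$$\begin{aligned}
\mathbb E\,\mathbb E_1k&\le\frac\omega2D^2+t\,\mathcal E_{\rm cov}+\frac\omega{72}D^2+\omega t\tau D\\
&\le t\,\mathcal E_{\rm cov}+\eta\omega t^2\tau^2+\frac\omega{2\eta}D^2\\
&\le t\,\mathcal E_{\rm cov}+\eta\omega t^2\tau^2+\frac\omega\eta\mathcal E_{\rm hom}-\frac{\eta\omega}{36}D^2.
\end{aligned}$$

Since $\oint\dot W=0$ and $\dot W\le\mathbb E\,\mathbb E_1k+\Gamma$, adding the three bounds gives
$$\frac\omega{144}\int_{\text{first side}}D^2\,du\le37\eta\omega t^2\tau^2+2t\,\mathcal E_{\rm cov}+\frac\omega\eta\mathcal E_{\rm hom}+\oint\Big(\Gamma-\frac{\eta\omega}{36}D^2\Big).$$

Let $g_{u,\rho}=p_{f_u,\,1/2+ut\rho}$, with $f_u$ taken along the first side. On that side $\theta_u=1/2+utr$, so the estimator $\tilde r=(\bar h-1/2)/(tU)$ satisfies
$$\mathbb E\|\tilde r-r\|^2=2\int_{1/2}^1\frac{D^2}{t^2u^2}\,du\le\frac8{t^2}\int_{\text{first side}}D^2\,du.$$
We conclude that
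$$\mathbb E\|\tilde r-r\|^2\le43000\,\eta\tau^2+\frac{1152}{\omega t^2}\Big[2t\,\mathcal E_{\rm cov}+\frac\omega\eta\mathcal E_{\rm hom}+\oint\Big(\Gamma-\frac{\eta\omega}{36}D^2\Big)\Big].\tag{7}$$

**Proof of Theorem 1.** Take $\omega=\alpha$, $\eta=\varepsilon/43000$ and $\kappa=\eta\omega$ in (7), and apply Lemma 8(a). ∎

**Proof of Corollary 2.** Take $N$ elements of $\mathcal R$ at pairwise distances greater than $4\delta$, and draw $r$ uniformly among them. Since $\|r-1\|^2\le M$, Theorem 1 gives $\mathbb E\|\tilde r-r\|^2\le\delta^2$. By Markov's inequality, the element nearest to $\tilde r$ equals $r$ with probability at least $3/4$.

Compare the data with the reference law in which all covariates follow $\mathbb P_{1,X}$ and all scores are uniform. The relative density is at most $4^{n_1}M^{n_2}$. The mutual information between $r$ and the data is therefore at most $n_1\log4+n_2\log M$. Fano's inequality gives the bound on $\log N$, and a maximal separated set is a cover.

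From $m$ observations, the minimum distance estimate over $N$ candidate densities has expected $L^1$ error at most three times that of the best candidate, plus $O(\sqrt{\log(2N)/m})$ (Devroye and Lugosi, 2001, Chapter 6). Applying it to the centers of the cover proves the last claim. ∎

## Appendix D. Proofs of Theorems 3 and 4

The next two lemmas are instances of the methods of Assouad and Le Cam.

**Lemma 9.** Consider the experiment of Appendix C in the cell model. Suppose that $0<\zeta\le1/2$ and
$$\frac{16\zeta^2}d\Big(n_2+\frac{2\omega^2t^2}\alpha n_1\Big)\le\frac12.\tag{8}$$
Then some $r$ with $|r-1|\le\zeta$ satisfies $\mathbb E\|\tilde r-r\|^2\ge\zeta^2/6$.

*Proof.* Draw independent uniform signs $\sigma_j$ for $j\le\lfloor d/2\rfloor$. Set $r(2j-1)=1+\zeta\sigma_j$ and $r(2j)=1-\zeta\sigma_j$, with $r=1$ on any remaining cell.

Flipping one sign changes the law of a target point by at most $16\zeta^2/d$ in $\chi^2$-divergence. Given $U$, it changes the masses $m_\pm$ by at most $2\omega t\zeta$ in two cells. It therefore changes the law of a labeled point by at most $32\omega^2t^2\zeta^2/(\alpha d)$ in $\chi^2$-divergence.

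By (8), the Kullback–Leibler divergence between the two laws of the full data is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The sign of $\tilde r(2j-1)-\tilde r(2j)$ thus differs from $\sigma_j$ with probability at least $1/4$. In that event, these two cells contribute at least $2\zeta^2/d$ to $\|\tilde r-r\|^2$. Summing over the $\lfloor d/2\rfloor\ge d/3$ pairs proves the claim. ∎

**Lemma 10.** If $r=1$ and $\kappa\le\alpha/4$, every procedure has $\mathcal E_{\rm cov}+\mathcal E_{\rm hom}\ge\alpha/(128\sqrt n)$.

*Proof.* We may assume $\mathcal E_{\rm hom}\le1/128$. Put $\delta=1/(8\sqrt n)$, and consider the homogeneous laws $p_{\alpha,1/2}$ and $p_{\alpha,1/2+\delta}$. The Kullback–Leibler divergence between the data laws is at most $4\alpha n\delta^2\le1/32$, so their total variation distance is at most $1/8$.

The coverages of any threshold $h$ under the two laws differ by
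$$\alpha\delta\,\mathbb E_1\chi(h)\ge\alpha\delta\big(1-16\|\bar h-\tfrac12\|^2\big).$$
Under the first law, Markov's inequality shows that this is at least $\alpha\delta/2$ for $h=\hat h$, with probability at least $3/4$. In that event, one of the two coverages is at distance at least $\alpha\delta/4$ from $1-\alpha$. The probabilities of these two errors, each under its own law, sum to at least $3/4-1/8\ge1/2$. Hence $\mathcal E_{\rm cov}\ge\alpha\delta/16$. ∎

**Proof of Theorem 3.** Apply Theorem 1 with $\varepsilon=1/12$ and $M=2$, and let $\kappa_0$ be the resulting value of $\kappa$. Decreasing $\kappa$ only increases $\mathcal E_\kappa$. Since $2\omega^2t^2/\alpha\le1$, the choice
$$\zeta^2=\min\Big\{\frac14,\ \frac d{32(n_1+n_2)}\Big\}$$
satisfies (8). For the ratio given by Lemma 9, we obtain $\zeta^2/6\le\zeta^2/12+C\mathcal E_\kappa(r)$. Together with Lemma 10, this proves the lower bound.

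For the upper bound, if $d\ge(n_1+n_2)/2$, take $\mathcal G=\{1\}$, whose error is at most $2$. Otherwise use Proposition 5(a) with $L=1$ when $n_2\ge n_1$, and Proposition 5(b) when $n_2<n_1$. ∎

**Proof of Theorem 4.** Fix $\eta=1/(24\cdot43000)$. By Lemma 8(b) and maximization over $D$,
$$\Gamma-\frac{\eta\omega}{36}D^2\le\frac{81\omega}{\eta\alpha^2}\cdot\frac dn.$$
Put $C_1=1152\cdot243/(\eta\alpha^2)$, which does not depend on $\omega$. Then (7) becomes
$$\mathbb E\|\tilde r-r\|^2\le\frac{\tau^2}{24}+\frac{C_1d}{t^2n}+C_2(\mathcal E_{\rm cov}+\mathcal E_{\rm hom}),\tag{9}$$
where $C_2$ depends only on $\omega$.

Choose $\zeta^2=24C_1d/(t^2n)$. The left side of (8) equals
$$\frac{384C_1}{t^2}\cdot\frac{n_2}n+\frac{768C_1\omega^2}\alpha.$$
First fix $\omega=\omega(\alpha)\le\alpha$ so that the second term is at most $1/4$. This fixes $t$, $C_2$ and $\kappa_0=\eta\omega$. For sufficiently small $c=c(\alpha)$, the assumption $\max\{d,n_2\}\le cn$ makes the first term at most $1/4$ and ensures $\zeta\le1/2$.

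Lemma 9 and (9) now give an $r$ with
$$\frac{\zeta^2}6\le\frac{\zeta^2}{12}+C_2(\mathcal E_{\rm cov}+\mathcal E_{\rm hom}).$$
This is a lower bound of order $d/n$. Combining it with Lemma 10 and decreasing $c$ completes the proof. ∎

## Appendix E. Proof of Proposition 5

We use two standard facts from van der Vaart and Wellner (1996).

- **(F1)** For a VC-subgraph class with envelope $H$, the expected supremum of $|\hat{\mathbb E}_1-\mathbb E_1|$ is at most $C\|H\|/\sqrt n$. Here $C$ depends only on the VC index (Theorems 2.6.7 and 2.14.1).
- **(F2)** Suppose a continuous process on a bounded rectangle in $\mathbb R^2$ satisfies $(\mathbb E|Z_y-Z_{y'}|^4)^{1/4}\le A|y-y'|$. Then $\mathbb E\sup|Z_y-Z_{y'}|\le CA$, where $C$ depends only on the rectangle (Corollary 2.2.5).

Write $F[h](x)=F(h(x)\mid x)$ and $e=\hat r-r$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. For every fixed $g$, we have $\langle e,g\rangle=(\hat{\mathbb E}_2-\mathbb E_2)[\Pi g]$. Hence
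$$\langle e,1\rangle=0,\qquad\mathbb E\langle e,g\rangle^2\le\frac{M\|g\|^2}{n_2},\qquad\mathbb E\|e\|^2\le\frac{Md}{n_2},\qquad\mathbb E\|\hat r\|^2\le M+\frac{Md}{n_2}.\tag{10}$$

**Part (a).** On the rectangle of Algorithm 1, define
$$\begin{aligned}
G(b,\beta)&=\langle\hat r,\ F[b+\beta\hat r]-(1-\alpha)\rangle,\\
\hat G(b,\beta)&=\hat{\mathbb E}_1\big[\hat r(X)\big(\mathbf 1[S\le b+\beta\hat r(X)]-(1-\alpha)\big)\big].
\end{aligned}$$
Let $\Xi=\sup|\hat G-G|$. Given $\hat r$, the indicators are those of half-planes in $(\hat r(X),S)$. Thus (F1) and (10) give $\mathbb E\,\Xi\le C/\sqrt n$.

We claim that $|G(\hat b,\hat\beta)|\le\Xi$. The empirical loss is convex in $\beta$, with derivative $\hat G$ outside a finite set. If $\hat\beta<1/\alpha$, this derivative is nonnegative to the right of $\hat\beta$. Continuity of $G$ then gives $G(\hat b,\hat\beta)\ge-\Xi$.

If $\hat\beta=1/\alpha$, then $F[\hat h]=\mathbf 1[\hat r>0]$ wherever $|\hat r|\ge\alpha$. It follows that $\hat r\,(F[\hat h]-(1-\alpha))\ge\alpha|\hat r|-\alpha$ everywhere. Since $\mathbb E_1|\hat r|\ge\mathbb E_1\hat r=1$, we get $G(\hat b,\hat\beta)\ge0$. The bound $G(\hat b,\hat\beta)\le\Xi$ is symmetric.

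Put $Z(b,\beta)=\langle e,F[b+\beta r]\rangle$. We have $\operatorname{Cover}(\hat h)-(1-\alpha)=G(\hat b,\hat\beta)-\langle e,F[\hat h]\rangle$, and $F$ is $1/\kappa$-Lipschitz. Therefore
$$|\operatorname{Cover}(\hat h)-(1-\alpha)|\le\Xi+\sup|Z|+\frac{\|e\|^2}{\alpha\kappa}.$$
Since $\|\Pi g\|_\infty^2\le Ld\|g\|^2$ and $d\le n_2$,
$$\mathbb E\langle e,g\rangle^4\le\Big(\frac{3M^2}{n_2^2}+\frac{16MLd}{n_2^3}\Big)\|g\|^4\le\frac{C\|g\|^4}{n_2^2}.$$
The map $(b,\beta)\mapsto F[b+\beta r]$ is Lipschitz into $L^2$, and $Z(0,0)=0$. So (F2) gives $\mathbb E\sup|Z|\le C/\sqrt{n_2}$. With (10), this proves the bound on $\mathcal E_{\rm cov}$.

Each loss $\ell(b+\beta\hat r(x),s)$ is a maximum of two functions from a space of dimension at most three. These losses have envelope $1+|\hat r|/\alpha$. By (F1), their expected uniform deviation is at most $C/\sqrt n$. This bounds $\mathcal E_{\rm gen}$, and also the expected excess loss relative to any constant in $[0,1]$. Under a homogeneous law, the excess loss relative to $q_p$ is at least $\kappa\|\bar h-q_p\|^2/2$, which bounds $\mathcal E_{\rm hom}$.

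**Part (b).** Take $\hat h(j)$ to be the $\lceil(1-\alpha)N_j\rceil$-th smallest score in cell $j$, or $1$ if the cell is empty. This minimizes the empirical loss.

Given the counts, the variables $B_j=F(\hat h(j)\mid j)$ are independent, and in nonempty cells they are uniform order statistics. Both $|\mathbb E[B_j\mid N_j]-(1-\alpha)|$ and $\operatorname{Var}(B_j\mid N_j)$ are at most $1/(N_j+1)$, whose mean is at most $d/n$. Since $\operatorname{Cover}(\hat h)=d^{-1}\sum_jr(j)B_j$, we obtain
$$\mathcal E_{\rm cov}\le\frac dn+\sqrt{\frac Mn},\qquad D^2=\mathbb E\|\hat h-q_p\|^2\le\frac{2d}{\kappa^2n}.$$
The second inequality bounds $\mathcal E_{\rm hom}$.

Let $k(x)$ be the conditional excess loss of $\hat h(x)$, so that $|k|\le|\hat h-q_p|$. The expected generalization gap is $\mathbb E(\mathbb E_1-\hat{\mathbb E}_1)k$ plus the average in Lemma 7(b). By Lemma 7, its magnitude is at most $2\sqrt{d/n}\,D\le Cd/n$.

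**Part (c).** Put $\hat H(c)=\hat{\mathbb E}_1[\hat r(X)\mathbf 1[S\le c]]$ and $\Xi'=\sup_{c\in[0,1]}|\hat H(c)-\operatorname{Cover}(c)|$. Conditional on $\hat r$, the mean of $\hat H(c)$ is $\operatorname{Cover}(c)+\int_0^c\langle e,p(s\mid\cdot)\rangle\,ds$. By (F1) and (10),
$$\mathbb E\,\Xi'\le C\sqrt{\frac{M(1+d/n_2)}n}+\frac1\kappa\sqrt{\frac M{n_2}}.$$

The map $c\mapsto\operatorname{Cover}(c)$ increases continuously from $0$ to $1$. We have $\hat H(c)<1-\alpha$ for $c<\hat q$. By right-continuity, either $\hat H(\hat q)\ge1-\alpha$ or $\hat q=1$. Thus $|\operatorname{Cover}(\hat q)-(1-\alpha)|\le\Xi'$, which bounds $\mathcal E_{\rm cov}$.

Under a homogeneous law, this also gives $|\hat q-q_p|^2\le|\hat q-q_p|\le\Xi'/\kappa$. Finally, (F1) applied to constant thresholds gives $\mathcal E_{\rm gen}\le C/\sqrt n$. ∎
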